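# Global and Semiglobal Convergence of Sequential Policy Iteration in Linear-Quadratic Stochastic Games with Nearly Aligned Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential policy iteration (PI) for linear-quadratic stochastic differential games is known to converge locally, under conditions on its derivative at an equilibrium. This paper proves nonlocal results for stabilizable games with $N$ players and $n$ states whose cost weights agree, up to scaling, within a relative error $\varepsilon$. Suppose that no Brownian motion multiplies the controls of two different players. Then, for an absolute constant $c>0$ and arbitrary system matrices, $\varepsilon\le c/(nN^3)$ implies that there is exactly one stabilizing linear feedback Nash equilibrium. If $\varepsilon\le c/(nN^3)^2$, sequential PI converges to it from every stabilizing profile and in every update order. The first bound suffices if each player repeats its update until its own progress is small. The order $1/n$ is optimal, already for two players without noise. If players share a noise source, the results hold on sublevel sets, with bounds scaled by a noise-coupling number, and global uniqueness can fail.

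**Index Terms**—Differential games, global convergence, multiplicative noise, Nash equilibrium, policy iteration.

## I. Introduction

Linear feedback Nash equilibria of infinite-horizon linear-quadratic (LQ) games correspond to stabilizing solutions of coupled algebraic Riccati equations. For one player, policy iteration (PI) solves the Riccati equation from any stabilizing gain, also under multiplicative noise [2]. With several players, an update that helps one player may harm another, and the monotonicity behind this result is lost.

Handwerker, Thömmes, Günther, Varga and Hohmann [1] introduced sequential PI for games with state- and control-dependent noise and proved that it preserves mean-square stability. Their convergence results [1, Lem. 4, Thm. 2, Cor. 2] assume that an equilibrium exists, impose conditions on a derivative there, and apply in an unspecified neighborhood. The later convergence results for coupled-improvement PI [3] and policy-gradient dynamics [4] are also local. For deterministic games, earlier work gives existence under norm conditions involving the dynamics [5], studies simultaneous Lyapunov iterations from a particular starting point [6], and treats weakly coupled systems [7].

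We consider players whose interests nearly coincide but whose coupling through the drift is arbitrarily strong. With identical interests, player-wise PI decreases the common cost, as in [8]. Near-potential arguments [9] turn such a decrease into convergence to a set of approximate equilibria, and approximate potentials for LQ games are studied in [10], [11]. Convergence to an exact equilibrium, uniformly in the dynamics, needs more than continuity, because neither the stabilizing profiles nor the stabilizable systems form a compact set.

Let $\varepsilon$ be the relative mismatch of the cost weights, and let $c>0$ denote an absolute constant. For stabilizable games, the contributions are:

1. If players share no noise source, there is a unique stabilizing equilibrium for $\varepsilon\le c/(nN^3)$. For $\varepsilon\le c/(nN^3)^2$, the unmodified algorithm of [1] converges to it from every stabilizing profile, with a bound on the number of iterations.
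2. In the same games, a rule for repeating player-wise updates gives global convergence for $\varepsilon\le c/(nN^3)$. For two players and large $n$, uniqueness and convergence can each fail at $\varepsilon=8/n$.
3. With shared noise, the results hold on sublevel sets of a potential, with $nN^3$ multiplied by a noise-coupling number. An example shows that global uniqueness can then fail for arbitrarily small $\varepsilon$.

Alignment is a real restriction. It requires positive definite cross weights, and it does not cover every game to which the local criteria of [1] apply. Conversely, it covers games that violate the hypotheses of [1, Thm. 2, Cor. 2].

The main tool is the balanced-truncation bound [12], in the stochastic form of Benner, Damm and Rodriguez Cruz [13]. A policy-improvement step supplies exactly the dissipation inequality that this bound requires. This removes the system matrices from the estimates.

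**Notation:** We write $|v|_H^2=v^\top Hv$. For progressively measurable processes, $\langle v,w\rangle=\mathbb E\int_0^\infty v^\top w\,dt$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_H^2=\langle v,Hv\rangle$. An *absolute* constant is independent of all dimensions and all game data. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, and "sufficiently small" means smaller than a positive absolute constant.

## II. Problem Formulation

The state $x\in\mathbb R^n$ obeys

$$dx=(Ax+Bu)\,dt+\sum_{l=1}^{\nu}(C_lx+D_lu)\,dW_l,\tag{1}$$

with independent Brownian motions $W_l$. The model of [1] is the case $\nu=1$. The control $u\in\mathbb R^m$ stacks the controls $u_i\in\mathbb R^{m_i}$ of the players, so that $B=[B_1\cdots B_N]$ and $D_l=[D_{l1}\cdots D_{lN}]$. Let $\iota_i\in\mathbb R^{m\times m_i}$ embed the $i$-th block. We call its range *channel $i$*. Player $i$ minimizes

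$$J_i=\mathbb E\int_0^\infty\bigl(x^\top Q_ix+u^\top R_iu\bigr)\,dt,\qquad R_i=\operatorname{blkdiag}(R_{i1},\dots,R_{iN}),\tag{2}$$

where $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$.

For a gain profile $K\in\mathbb R^{m\times n}$, that is, for $u=-Kx$, let

$$\mathcal L_K(X)=(A-BK)^\top X+X(A-BK)+\sum_l(C_l-D_lK)^\top X(C_l-D_lK).$$

The profile is mean-square stabilizing if and only if $\mathcal L_K(X)\prec0$ for some $X\succ0$, and then $\mathcal L_K$ is invertible [2]. These profiles form an open set $\mathcal K_{\rm MSS}$.

**Assumption 1 (Stabilizability).** $\mathcal K_{\rm MSS}\ne\varnothing$.

An *equilibrium* is a profile in $\mathcal K_{\rm MSS}$ at which no player can lower its cost, for any initial state, by a stabilizing change of its own gain.

**Definition 1 (Aligned costs).** Let $0\le\varepsilon\le\frac12$. The game is *$\varepsilon$-aligned* if there are $Q_0\succ0$ and a block-diagonal $R_0\succ0$ such that, after each $J_i$ is multiplied by a positive number,

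$$(1-\varepsilon)Q_0\preceq Q_i\preceq(1+\varepsilon)Q_0,\qquad(1-\varepsilon)R_0\preceq R_i\preceq(1+\varepsilon)R_0.\tag{3}$$

Rescaling affects neither the equilibria nor PI, so we assume (3) throughout. The cost with weights $Q_0,R_0$ is denoted by $J_0$.

**Remark 1.** Take any costs (2) and let player $i$ minimize $J_i+\tau\sum_{j\ne i}J_j$, with $\frac13\le\tau\le1$. This game is aligned with $J_0=\sum_jJ_j$ and $\varepsilon=(1-\tau)/(1+\tau)$, however different the original costs are.

For $K\in\mathcal K_{\rm MSS}$ and $a\in\{0,\dots,N\}$, the value matrix $P_a=P_a(K)\succ0$ solves

$$\mathcal L_K(P_a)+Q_a+K^\top R_aK=0.\tag{4}$$

We also define

$$H_a(K)=R_a+\sum_lD_l^\top P_aD_l,\qquad E_a(K)=B^\top P_a+\sum_lD_l^\top P_a(C_l-D_lK)-R_aK.\tag{5}$$

Under Assumption 1, the single-controller Riccati equation for $J_0$ has a stabilizing solution [2]. In other words, $E_0(\bar K)=0$ for some $\bar K\in\mathcal K_{\rm MSS}$. Put $\bar P=P_0(\bar K)$ and $\bar H=H_0(\bar K)$. By (9) below, $P_0(K)\succeq\bar P$ for all $K\in\mathcal K_{\rm MSS}$.

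**Definition 2 (Potential and noise coupling).** Let $H^{\rm d}$ denote the block-diagonal part of a matrix $H$, and set

$$\Phi(K)=\log\frac{\det P_0(K)}{\det\bar P}\ge0,\qquad\chi(K)=\min\{t:H_0(K)^{\rm d}\preceq tH_0(K)\}\ge1.\tag{6}$$

For $h\in[0,\infty]$, let $\mathcal S_h=\{K\in\mathcal K_{\rm MSS}:\Phi(K)\le h\}$ and $\chi_h=\sup_{K\in\mathcal S_h}\chi(K)$. The noise is *unshared* if, for each $l$, at most one $D_{li}$ is nonzero.

On $\mathcal S_h$ we have $\bar P\preceq P_0(K)\preceq e^h\bar P$. Hence $\chi_0=\chi(\bar K)$ and $\chi_h\le e^h\chi_0$. For unshared noise, $H_0(K)$ is block diagonal and $\chi_\infty=1$. This case includes deterministic games, state-dependent noise, and independent actuator noises of any intensity.

**Problem 1.** Find conditions, checkable without knowing an equilibrium, under which one exists and sequential PI reaches it from all of $\mathcal S_h$.

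**Problem 2.** Determine whether these conditions must depend on the state dimension and on the noise coupling.

## III. Sequential Policy Iteration

This section expresses policy evaluation and improvement in terms of trajectories and derives an approximate descent property of $\Phi$.

### A. Policy Evaluation

A *trajectory* is a solution $z=(x,u)$ of (1) with $\|x\|,\|u\|<\infty$. As a proof device, we allow square-integrable random initial states that are independent of the Brownian motions and known at time zero. For symmetric $X$, let

$$\mathcal A_X(x,u)=2x^\top X(Ax+Bu)+\sum_l(C_lx+D_lu)^\top X(C_lx+D_lu).$$

By Itô's formula, $\mathbb E\,x^\top Xx$ has the integrable derivative $\mathbb E\mathcal A_X(x,u)$. Being integrable itself, it tends to zero. Hence

$$\mathbb E\int_0^\infty\mathcal A_X(x,u)\,dt=-\mathbb E\,x(0)^\top Xx(0).\tag{7}$$

For $K\in\mathcal K_{\rm MSS}$, let $z_K=(x_K,-Kx_K)$ be the closed-loop trajectory from the given initial state. Let $T_Kv=(G_Kv,\,v-KG_Kv)$ be the response to $u=-Kx+v$ from $x(0)=0$. The strict Lyapunov inequality shows that $T_Kv$ is a trajectory whenever $\|v\|<\infty$. Every trajectory decomposes as

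$$z=z_K+T_Kv,\qquad v=u+Kx.$$

We write $J_a(z,z')$ for the symmetric bilinear form of $J_a$, and $\|z\|_0=J_0(z)^{1/2}$.

**Lemma 1 (Cost identities).** With $v=u+Kx$, and with $P_a,H_a,E_a$ evaluated at $K$,

$$\mathcal A_{P_a}(x,u)+|x|_{Q_a}^2+|u|_{R_a}^2=2v^\top E_ax+|v|_{H_a}^2,\tag{8}$$

$$J_a(z)=J_a(z_K)+2\langle v,E_ax\rangle+\|v\|_{H_a}^2,\tag{9}$$

$$J_a(T_Kv,z_K)=\langle v,E_ax_K\rangle.\tag{10}$$

*Proof.* Substituting $u=v-Kx$ and using (4) gives (8). Integration with (7) gives (9). Since $x=x_K+G_Kv$, the terms of (9) that are linear in $v$ give (10). ∎

Alignment implies $(1-\varepsilon)P_0\preceq P_i\preceq(1+\varepsilon)P_0$ at each profile, the same bounds for $H_i$, and

$$|J_i(z,z')-J_0(z,z')|\le\varepsilon\|z\|_0\|z'\|_0.\tag{11}$$

### B. Player-Wise Policy Improvement

In this notation, the update of player $i$ in [1] reads

$$\mathcal T_i(K)=K+M_iE_i,\qquad M_i=\iota_i(\iota_i^\top H_i\iota_i)^{-1}\iota_i^\top.\tag{12}$$

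Let $K'=\mathcal T_i(K)$ and $\Delta=K'-K$, so that $\iota_i^\top H_i\Delta=\iota_i^\top E_i$. For $u=-K'x+v$ with $v$ in channel $i$, identity (8) at $K$ becomes

$$\mathcal A_{P_i}(x,u)+|x|_{Q_i}^2+|u|_{R_i}^2=|v|_{H_i}^2-|\Delta x|_{H_i}^2.\tag{13}$$

Taking $v=0$ shows that $K'\in\mathcal K_{\rm MSS}$, which is [1, Thm. 1]. Integration gives

$$J_i(z_{K'}+T_{K'}v)=J_i(z_K)+\|v\|_{H_i}^2-\|\Delta(x_{K'}+G_{K'}v)\|_{H_i}^2.\tag{14}$$

In particular, $P_i(K')\preceq P_i(K)$, with equality only if $\Delta=0$. If $\Delta=0$, then (9) shows that player $i$ cannot improve. The equilibria are therefore the common fixed points of the $\mathcal T_i$, as in [1, Prop. 1].

**Definition 3 (Turns, sweeps and runs).** A *step* of player $i$ is one application of $\mathcal T_i$. A *turn* consists of finitely many consecutive steps of one player, at least one. The *progress* of a step or turn from $K$ to $K'$ is

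$$\log\det P_i(K)-\log\det P_i(K')\ge0.$$

A turn is *settled* if its last step has progress at most $1/(16n)$. A *sweep* gives each player one turn, and its progress is the sum over its turns. A *run* is an infinite sequence of sweeps, whose orders may vary arbitrarily. The profile after $k$ sweeps is $K^k$.

The algorithm of [1] is the run with a fixed order and one step per turn. The following variant settles every turn. Its stopping test uses only the value matrices of the active player and costs one additional policy evaluation per turn.

> **Algorithm 1 (Sequential PI with settled turns).** Start from $K\in\mathcal K_{\rm MSS}$. In each sweep, visit the players in any order. For player $i$, repeat $K\leftarrow\mathcal T_i(K)$ until a step has progress at most $1/(16n)$.

Each turn terminates because $P_i\succeq\bar P/2$.

### C. A Gain Bound Independent of the Dynamics

The next lemma bounds forced responses by free responses. It adapts [13] to inputs that enter the diffusion.

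**Lemma 2 (Gain bound).** Let $K\in\mathcal K_{\rm MSS}$ and $P,H\succ0$. Let $\mathcal V\subseteq\mathbb R^m$ be a subspace such that $\mathcal A_P(x,v-Kx)\le|v|_H^2$ for all $x\in\mathbb R^n$ and $v\in\mathcal V$. For any matrix $F$ with $n$ columns, let $X$ solve $\mathcal L_K(X)+F^\top F=0$. Then every $\mathcal V$-valued input satisfies

$$\|FG_Kv\|\le2\sqrt{n\operatorname{tr}(P^{-1}X)}\;\|v\|_H.\tag{15}$$

The square root equals $\|Fx_K\|$ if the initial state has second moment $nP^{-1}$.

*Proof.* See the Appendix. ∎

**Lemma 3 (Properties of a turn).** Let a turn of player $i$ lead from $K$ to $K'$, and let its last step start at $\tilde K$. Put $\tilde P=P_i(\tilde K)$ and $\tilde H=H_i(\tilde K)$. Then Lemma 2 applies to $(K',\tilde P,\tilde H)$ and channel $i$, and $J_i(T_{K'}v)\le\|v\|_{\tilde H}^2$ for $v$ in that channel.

If the turn is settled, then for every initial state and every such $v$,

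$$\|(K'-K)x_K\|_{\tilde H}\le2g,\qquad|J_i(T_{K'}v,z_{K'})|\le g\|v\|_{\tilde H},\tag{16}$$

where $g=(J_i(z_K)-J_i(z_{K'}))^{1/2}$.

*Proof.* Apply (13) and (14) to the last step, with $\Delta=K'-\tilde K$. The hypothesis of Lemma 2 follows from (13). The bound on $J_i(T_{K'}v)$ is (14) with zero initial state.

For $v=0$, (14) gives

$$\|\Delta x_{K'}\|_{\tilde H}^2=J_i(z_{\tilde K})-J_i(z_{K'})\le g^2.$$

Thus the matrix $X$ that belongs to $F=\tilde H^{1/2}\Delta$ is $\tilde P-P_i(K')$. Since $1-t\le-\log t$, a settled turn has $\operatorname{tr}(\tilde P^{-1}X)\le1/(16n)$. Lemma 2 yields

$$\|\Delta G_{K'}v\|_{\tilde H}\le\tfrac12\|v\|_{\tilde H}.$$

The linear terms of (14) give $J_i(T_{K'}v,z_{K'})=-\langle\Delta G_{K'}v,\tilde H\Delta x_{K'}\rangle$, which proves the second bound in (16). For the first, take $v=(K'-K)x_K$, so that $z_{K'}+T_{K'}v=z_K$. By (14),

$$\|v\|_{\tilde H}^2\le J_i(z_K)-J_i(z_{\tilde K})+2\|\Delta x_{K'}\|_{\tilde H}^2+\tfrac12\|v\|_{\tilde H}^2\le2g^2+\tfrac12\|v\|_{\tilde H}^2.\qquad∎$$

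### D. Approximate Descent

**Lemma 4 (Change of the potential).** Let $n\varepsilon\le1/6$. A turn from $K$ to $K'$ with progress $\delta$ satisfies

$$\Phi(K')-\Phi(K)\le-\delta+3n\varepsilon.\tag{17}$$

If the turn is settled, it also satisfies

$$\Phi(K')-\Phi(K)\le-\delta/8+O(n\varepsilon^2).\tag{18}$$

*Proof.* Comparing $P_0$ with $P_i$ at both profiles gives (17), because $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. For $\delta>1$, (17) implies (18).

Let $\delta\le1$, $X=P_i(K)-P_i(K')$ and $P=P_0(K)$. Fix a deterministic initial state $x_0$, so that $g^2=x_0^\top Xx_0$. Since $z_K-z_{K'}=T_{K'}(K'-K)x_K$, Lemma 3 gives $\|z_K-z_{K'}\|_0\lesssim g$. Also $\|z_K+z_{K'}\|_0\lesssim|x_0|_P$. Applying (11) to this difference and this sum gives

$$J_0(z_K)-J_0(z_{K'})\ge g^2-O(\varepsilon)\,g\,|x_0|_P\ge\tfrac12g^2-O(\varepsilon^2)|x_0|_P^2.$$

Hence $P_0(K')\preceq(1+O(\varepsilon^2))P-X/2$, and concavity of $\log\det$ yields

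$$\Phi(K')-\Phi(K)\le O(n\varepsilon^2)-\tfrac12\operatorname{tr}(P^{-1}X).$$

Finally, $\operatorname{tr}(P^{-1}X)\ge\frac12\operatorname{tr}(P_i(K)^{-1}X)\ge\delta/4$, since $1-e^{-s}\ge s/2$ on $[0,1]$. ∎

## IV. Convergence of Sequential Policy Iteration

We first construct a ball around $\bar K$ on which every sweep contracts. We then show that a sweep with little progress must start in this ball.

### A. Contraction near the Centralized Optimum

In this subsection, the initial state has second moment $n\bar P^{-1}$. Write $\bar z=z_{\bar K}$ and $\bar x=x_{\bar K}$, so that $\|\bar z\|_0=n$. Define

$$\|L\|_*=\|L\bar x\|_{\bar H},\qquad\mathcal B_r=\{K:\|K-\bar K\|_*\le r\}.$$

This is an inner-product norm on $\mathbb R^{m\times n}$. The orthogonal projection $\Pi_i$ onto the gains of player $i$ is left multiplication by $\iota_i(\iota_i^\top\bar H\iota_i)^{-1}\iota_i^\top\bar H$. The self-adjoint operator $S=\sum_i\Pi_i$ is left multiplication by $(\bar H^{\rm d})^{-1}\bar H$, so

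$$S\succeq\chi_0^{-1}I.\tag{19}$$

**Lemma 5 (Uniform linearization).** If $\theta=r+n\varepsilon$ is sufficiently small, then $\mathcal B_r\subset\mathcal K_{\rm MSS}$. Every $K\in\mathcal B_r$ satisfies $P_0(K)\preceq2\bar P$, and the Fréchet derivative of $\mathcal T_i$ satisfies

$$\|\mathcal D\mathcal T_i(K)[L]-(I-\Pi_i)L\|_*\lesssim\theta\|L\|_*.\tag{20}$$

Moreover, $\|\mathcal T_i(\bar K)-\bar K\|_*\lesssim n\varepsilon$.

*Proof.* Change the control coordinates so that $\bar H=I$. The channels become subspaces, and (12) keeps its form with $\iota_i$ an orthonormal basis of channel $i$. Since $E_0(\bar K)=0$, Lemmas 1 and 2 give, for all $v$ and $F$,

$$\|T_{\bar K}v\|_0=\|v\|,\qquad J_0(T_{\bar K}v,\bar z)=0,\qquad\|FG_{\bar K}v\|\le2\|F\bar x\|\,\|v\|.$$

*Stability.* Let $r\le1/8$ and $K\in\mathcal B_r\cap\mathcal K_{\rm MSS}$. Then $z_K=\bar z+T_{\bar K}w$ with $w=(\bar K-K)(\bar x+G_{\bar K}w)$, so $\|w\|\le4r/3$. Likewise, $T_Kv=T_{\bar K}v'$ with $v'=v+(\bar K-K)G_{\bar K}v'$, so $\|v'\|\le\frac43\|v\|$. Therefore

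$$\tfrac23\|F\bar x\|\le\|Fx_K\|\le\tfrac43\|F\bar x\|,\qquad\|FG_Kv\|\le3\|F\bar x\|\,\|v\|.\tag{21}$$

Furthermore, $n\operatorname{tr}(\bar P^{-1}P_0(K)-I)=J_0(z_K)-J_0(\bar z)=\|w\|^2$, which gives

$$\bar P\preceq P_0(K)\preceq(1+2r^2)\bar P.$$

Passing to subsequential limits in (4) now shows that $\mathcal B_r\cap\mathcal K_{\rm MSS}$ is closed. It is also nonempty and relatively open in $\mathcal B_r$, so it equals $\mathcal B_r$.

*Residual.* By (10), (11) and $J_0(T_Kv,\bar z)=0$,

$$|\langle v,E_ix_K\rangle|\le\|T_Kv\|_0\bigl(\|z_K-\bar z\|_0+\varepsilon\|z_K\|_0\bigr)\lesssim\theta\|v\|.$$

Thus $\|E_i\|_*\lesssim\theta$. In spectral norm, $H_i-I=O(\theta)$, so $M_i=O(1)$ and $M_iH_i-\iota_i\iota_i^\top=O(\theta)$. The case $r=0$ proves the last claim of the lemma.

*Derivative.* Let a dot denote differentiation in the direction $L$. From (4) and (5),

$$\mathcal L_K(\dot P_i)=L^\top E_i+E_i^\top L,\qquad\dot E_i=Z-H_iL,$$

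where $Z=B^\top\dot P_i+\sum_lD_l^\top\dot P_i(C_l-D_lK)$.

Along the closed-loop trajectory $x$ from a deterministic $x_0$, (7) gives $x_0^\top\dot P_ix_0=-2\langle Lx,E_ix\rangle$. If $|x_0|_{\bar P}=1$, then $x_0x_0^\top\preceq n\bar P^{-1}$, so this quantity is $O(\theta\|L\|_*)$ by (21). Hence $\dot H_i=O(\theta\|L\|_*)$ in spectral norm.

Polarizing (7) with $X=\dot P_i$ between $T_Kv$ and $z_K$ gives

$$\langle v,Zx_K\rangle=-\langle LG_Kv,E_ix_K\rangle-\langle E_iG_Kv,Lx_K\rangle.$$

By (21), $\|Z\|_*\lesssim\theta\|L\|_*$. Inserting these bounds into

$$\mathcal D\mathcal T_i(K)[L]=L-M_iH_iL+M_iZ-M_i\dot H_iM_iE_i$$

proves (20). ∎

The next proof is a perturbed version of the usual estimate for successive subspace corrections [14].

**Proposition 1 (Explicit basin of attraction).** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\chi\ge\chi_0$ and $r=c_1(N^3\chi)^{-1/2}$, and let $nN^3\chi\varepsilon$ be sufficiently small. Then there is an equilibrium $K^\star\in\mathcal B_{r/5}$, and $\|K^\star-\bar K\|_*\lesssim\sqrt{N\chi}\,n\varepsilon$. In every run that starts in $\mathcal B_{r/5}$, all steps have progress at most $1/(16n)$, and

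$$\|K^{k+1}-K^\star\|_*^2\le\Bigl(1-\frac1{4N^2\chi}\Bigr)\|K^k-K^\star\|_*^2.\tag{22}$$

*Proof.* Put $\kappa=\frac18(N^3\chi)^{-1/2}$. For small $c_1$ and $n\varepsilon\le r$, Lemma 5 shows that $\Pi_i\mathcal T_i$ is $\kappa$-Lipschitz on $\mathcal B_r$. Also $(I-\Pi_i)\mathcal T_i(K)=(I-\Pi_i)K$.

*Existence.* Consider

$$\Xi(K)=S^{-1}\sum_i\Pi_i\mathcal T_i(K)=K+S^{-1}\sum_i(\mathcal T_i(K)-K).$$

The terms of the last sum lie in different channels, so the fixed points of $\Xi$ are equilibria. The map $(L_i)_i\mapsto S^{-1}\sum_i\Pi_iL_i$, composed with its adjoint, equals $S^{-1}$. By (19), its norm is at most $\sqrt\chi$. Hence $\Xi$ has Lipschitz constant at most $\sqrt{N\chi}\,\kappa\le1/8$, and $\|\Xi(\bar K)-\bar K\|_*\lesssim\sqrt{N\chi}\,n\varepsilon$. This displacement is at most $r/10$ when $nN^3\chi\varepsilon$ is sufficiently small. Banach's theorem on $\mathcal B_{r/5}$ gives $K^\star$ and the distance bound.

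*Contraction.* Number the players in the order of a sweep. Let $L_j$ be the difference between the profile after turn $j$ and $K^\star$, and suppose that $\|L_0\|_*\le2r/5$. As long as the profiles lie in $\mathcal B_r$, induction over the steps of turn $j$ shows that the error after each step has the form

$$(I-\Pi_j)L_{j-1}+e,\qquad e\in\operatorname{range}\Pi_j,\quad\|e\|_*\le2\kappa\|L_{j-1}\|_*.$$

The two terms are orthogonal and $(1+4\kappa^2)^N\le2$. All errors in the sweep are therefore at most $\sqrt2\|L_0\|_*$, and the profiles do remain in $\mathcal B_r$.

Let $e_j$ be the value of $e$ at the end of turn $j$, and let $p_j=\|\Pi_jL_{j-1}\|_*$. Then

$$\|L_N\|_*^2=\|L_0\|_*^2-\sum_jp_j^2+\mathcal E,\qquad\mathcal E:=\sum_j\|e_j\|_*^2\le\frac{\|L_0\|_*^2}{8N^2\chi}.$$

Moreover, $\|\Pi_jL_0\|_*\le p_j+\|L_0-L_{j-1}\|_*\le\sum_k(p_k+\|e_k\|_*)$. Together with (19), this gives

$$\chi^{-1}\|L_0\|_*^2\le\sum_j\|\Pi_jL_0\|_*^2\le2N^2\Bigl(\sum_jp_j^2+\mathcal E\Bigr).$$

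The last two displays imply (22), and the argument repeats for every sweep.

*Progress.* For a step from $K$ to $K'$ within $\mathcal B_r$, (14) and (21) give

$$n\operatorname{tr}\bigl(\bar P^{-1}(P_i(K)-P_i(K'))\bigr)=\|(K'-K)x_{K'}\|_{H_i(K)}^2\lesssim r^2.$$

Since $P_i(K')\succeq\bar P/2$, the progress is $O(r^2/n)$. This is at most $1/(16n)$ for small $c_1$. ∎

### B. Sweeps with Little Progress

In a sweep with little progress, each player is nearly stationary, but at a different profile and for a different cost. Lemma 2 allows these statements to be combined without any bound on the gains.

**Proposition 2 (Small progress implies proximity).** Let a sweep start at $K\in\mathcal K_{\rm MSS}$ and have progress $\delta$. Let $\chi\ge\chi(K)$ and $\eta=\sqrt{nN\delta}+n\varepsilon$. If $N\chi\eta$ is sufficiently small, then

$$\|K-\bar K\|_*\lesssim\sqrt{N\chi}\,\eta.\tag{23}$$

*Proof.* Number the players in the order of the sweep. Let turn $i$ lead from $K^{(i-1)}$ to $K^{(i)}$ with progress $\delta_i$, where $K^{(0)}=K$. Put $\Delta^i=K^{(i)}-K^{(i-1)}$, $P=P_0(K)$ and $H=H_0(K)$. Change each player's control coordinates so that $H^{\rm d}=I$. Then $\|v\|^2\le\chi\|v\|_H^2$.

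We may assume $\delta\le1/(16n)$, so all turns are settled. During turn $i$, the matrix $P_i$ stays between $e^{-\delta_i}$ and $1$ times its value at the start of the turn. Consequently, all value matrices in the sweep agree with $P$, in the semidefinite order, up to the factor $e^\delta\bigl(\frac{1+\varepsilon}{1-\varepsilon}\bigr)^{N+1}\le2$. The matrices $H_a$ agree with $H$ up to the same factor.

Let the initial state have second moment $nP^{-1}$. Write $z^i,x^i,T^i,G^i$ for the objects that belong to $K^{(i)}$. Then $\|z^i\|_0\lesssim n$. The numbers $g_i$ of Lemma 3 satisfy $g_i^2\le2n\delta_i$, so $\sum_ig_i\lesssim\eta$.

*Single channels.* For $w$ in channel $i$ and any $F$, Lemmas 2 and 3 give

$$\|FG^iw\|\lesssim\|Fx^i\|\,\|w\|,\qquad\|T^iw\|_0\lesssim\|w\|,\qquad\|\Delta^ix^{i-1}\|\lesssim g_i.\tag{24}$$

Since $z^{i-1}-z^i=T^i\Delta^ix^{i-1}$, we obtain $\|z^i-z^0\|_0\lesssim\eta$ and $\|F(x^{i-1}-x^i)\|\lesssim g_i\|Fx^i\|$. For small $\eta$, multiplying the resulting factors $1+O(g_i)$ gives

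$$\tfrac12\|Fx^0\|\le\|Fx^i\|\le2\|Fx^0\|\qquad\text{for all }i\text{ and }F.\tag{25}$$

By (11) and (16), every $w$ in channel $i$ satisfies

$$|J_0(T^iw,z^0)|\le|J_i(T^iw,z^i)|+\|T^iw\|_0\bigl(\varepsilon\|z^i\|_0+\|z^i-z^0\|_0\bigr)\lesssim\eta\|w\|.\tag{26}$$

*All channels.* For an input $w$ with channel components $w_j$, put $\|w\|_1=\sum_j\|w_j\|$. The trajectory $\sum_jT^jw_j$ starts at zero. It therefore equals $T_Kv$, with

$$v=w-\sum_j\sum_{k\le j}\Delta^kG^jw_j.$$

Each term $\Delta^kG^jw_j$ lies in channel $k$, and its norm is $O(g_k\|w_j\|)$ by (24) and (25). Hence $\|v-w\|_1\lesssim\eta\|w\|_1$. For small $\eta$, a Neumann series shows that every input $v$ arises in this way, with $\|w\|_1\le2\|v\|_1\le2\sqrt N\|v\|$. Summing (24) and (26) over the channels, and using (25) and (10), we find

$$\|FG_Kv\|\lesssim\sqrt N\,\|Fx^0\|\,\|v\|,\qquad\|E_0(K)x^0\|\lesssim\sqrt N\,\eta.\tag{27}$$

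*Comparison with $\bar K$.* Apply (9) at $K$ to the trajectory $z_{\bar K}$ from the present initial state. Here $v=(K-\bar K)x_{\bar K}$ and $x_{\bar K}=x^0+G_Kv$. Put $d=J_0(z^0)-J_0(z_{\bar K})\ge0$. By (27),

$$d+\|v\|_H^2=-2\langle v,E_0(K)(x^0+G_Kv)\rangle\lesssim\sqrt{N\chi}\,\eta\,\|v\|_H+N\chi\eta\,\|v\|_H^2.$$

Absorbing the last term gives $d+\|v\|_H^2\lesssim N\chi\eta^2$. In particular, $d=n\operatorname{tr}(I-P^{-1}\bar P)\le1/2$, so $\bar P^{-1}\preceq2P^{-1}$. Since also $\bar H\preceq H$, we conclude that $\|K-\bar K\|_*^2\le2\|v\|_H^2$. ∎

### C. Global and Semiglobal Convergence

**Theorem 1 (Existence, uniqueness and convergence).** There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $h\in[0,\infty]$ satisfy $\chi_h<\infty$, and put

$$\Lambda=nN^3\chi_h.$$

Suppose that the game is $\varepsilon$-aligned with $\varepsilon\le c/\Lambda$.

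1. There is an equilibrium $K^\star$ with $P_0(K^\star)\preceq2\bar P$, and $\mathcal S_h$ contains no other equilibrium.
2. Every run with settled turns that starts at $K^0\in\mathcal S_h$ converges to $K^\star$. For some $k_0\le c^{-1}nN^5\chi_h^2\,\Phi(K^0)$,
$$\|K^k-K^\star\|_*^2\le\Bigl(1-\frac1{4N^2\chi_h}\Bigr)^{k-k_0},\qquad k\ge k_0.\tag{28}$$
Over its entire run, Algorithm 1 takes at most $256\,n\,\Phi(K^0)$ steps beyond one per turn.
3. If $\varepsilon\le c/\Lambda^2$, then (28) holds, with the same bound on $k_0$, for every run that starts in $\mathcal S_h$. This includes the algorithm of [1].
4. Every run that starts at $\bar K$ satisfies (28) with $k_0=0$.

*Proof.* Apply Proposition 1 with $\chi=\chi_h$. Together with Lemma 5, it provides $K^\star$, the bound on $P_0(K^\star)$, and claim 4.

Let $\delta_*=c_2/(nN^5\chi^2)$. A sweep that starts in $\mathcal S_h$ and has progress at most $\delta_*$ satisfies $\eta\le(\sqrt{c_2}+c)/(N^2\chi)$. If the absolute constants $c_2$ and $c$ are small enough, Proposition 2 places its starting profile in $\mathcal B_{r/5}$. Fix such a $c_2$.

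Now consider a sweep with progress $\delta>\delta_*$, and sum Lemma 4 over its turns. In claim 2, the error terms add up to

$$O(Nn\varepsilon^2)=O(c^2/c_2)\,\delta_*.$$

In claim 3, they add up to $3Nn\varepsilon\le(3c/c_2)\,\delta_*$. After decreasing $c$, the sweep lowers $\Phi$ by at least $\delta/16$ in either case. In particular, it ends in $\mathcal S_h$ if it starts there.

Since $\Phi\ge0$, the first sweep with progress at most $\delta_*$ starts at an index $k_0\le16\Phi(K^0)/\delta_*$. Then $K^{k_0}\in\mathcal B_{r/5}$, and (22) gives (28).

The first $k_0$ sweeps have total progress at most $16\Phi(K^0)$. In Algorithm 1, each additional step follows a step with progress above $1/(16n)$. By Proposition 1, no such step occurs after $K^{k_0}$. This proves the step count.

Finally, an equilibrium in $\mathcal S_h$ generates a constant run with settled turns. By claim 2, it equals $K^\star$. ∎

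**Corollary 1 (Global convergence).** Consider a stabilizable $\varepsilon$-aligned game with unshared noise. If $\varepsilon\le c/(nN^3)$, it has exactly one equilibrium, and Algorithm 1 converges to it from every stabilizing profile. If $\varepsilon\le c/(n^2N^6)$, so does the algorithm of [1], in every update order.

*Proof.* Take $h=\infty$ in Theorem 1 and use $\chi_\infty=1$. ∎

For shared noise, Theorem 1 applies at each finite level $h$, with $\chi_h\le e^h\chi_0$. Checking the resulting condition requires only one single-controller Riccati equation. This settles Problem 1 for nearly aligned costs.

## V. Sharpness of the Conditions

### A. Dependence on the State Dimension

Fast modes can change the game that is played on slower time scales, as observed by Gardner and Cruz [15]. The following construction accumulates this effect over about $n$ time scales.

**Theorem 2 (The order $1/n$ is optimal).** For every sufficiently large $n$, there are two stabilizable, noise-free, $(8/n)$-aligned games, each with $n$ states and two single-input players, such that:

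1. the first has a stabilizing profile from which every run is unbounded;
2. the second has a line of equilibria.

*Proof.* Let $p$ be the largest integer not divisible by $3$ with $2p<n$. Put

$$\gamma=\frac1{\sqrt3}\tan\Bigl(\frac\pi3+\frac\pi{4p}\Bigr),\qquad R_1=I_2,\qquad R_2=\operatorname{diag}(1,\gamma^2),\qquad Q_1=Q_2=qI,$$

where $q>0$. With $J_0=J_1$, the mismatch is $\gamma^2-1=(4\pi/\sqrt3+o(1))/n$. This is at most $8/n$ for large $n$.

*The game.* Let $\Gamma=\operatorname{diag}(t,t^2,\dots,t^{2p})$ with $0<t<1$. Let $\hat K\in\mathbb R^{2\times2p}$ have columns $k_a=(1,0)^\top$ for odd $a$ and $k_a=(1,\sqrt3)^\top$ for even $a$. Define $\hat P_i$, $\hat B=[\hat B_1\ \hat B_2]$ and $\hat E_i$ by

$$\Gamma\hat P_i+\hat P_i\Gamma=qI+\hat K^\top R_i\hat K,\qquad\hat B_i=\hat P_i^{-1}\hat K^\top R_i\iota_i,\qquad\hat E_i=\hat B^\top\hat P_i-R_i\hat K.$$

Then $\iota_i^\top\hat E_i=0$. Pad $\hat K$ and $\hat B$ with zeros to obtain $K\in\mathbb R^{2\times n}$ and $B\in\mathbb R^{n\times2}$. For $\mu>0$, set

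$$A=BK-\operatorname{blkdiag}(\Gamma,\mu I).$$

*An invariant plane.* Let $e_n$ be the last unit vector, and consider the profiles $K+\ell e_n^\top$ with $\ell\in\mathbb R^2$. Their closed-loop matrices are block triangular with stable diagonal blocks, so they are stabilizing. By (4), the first $2p$ rows of $P_i$ consist of $\hat P_i$, possibly some zero columns, and the last column $-(\Gamma+\mu I)^{-1}\hat E_i^\top\ell$.

A step replaces row $i$ of the profile by $B_i^\top P_i/R_{ii}$. It therefore preserves this plane and acts on it by

$$\ell_i\leftarrow\alpha_i\ell_j,\qquad\alpha_i=-\iota_j^\top\hat E_i(\Gamma+\mu I)^{-1}\hat B_i/R_{ii},\qquad j\ne i.\tag{29}$$

*The product $\alpha_1\alpha_2$.* For $q=0$, the matrix $\hat P_i$ is a Gram matrix of the linearly independent functions $s\mapsto k_ae^{-t^as}$. It is thus invertible, and $\alpha_i$ extends continuously to $q=\mu=0$. At these values, put $y_i=\Gamma^{-1}\hat B_i$ and $\beta_i=\iota_i-\hat Ky_i$. The equation for $\hat P_i$ gives, for all $i,j\in\{1,2\}$,

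$$\beta_i^\top R_i\beta_j=\iota_i^\top R_i\iota_j+\iota_i^\top\hat E_iy_j+\iota_j^\top\hat E_iy_i.$$

Since $\iota_i^\top\hat E_i=0$, it follows that

$$\alpha_1\alpha_2=\frac{(\beta_1^\top R_1\beta_2)(\beta_1^\top R_2\beta_2)}{(\beta_1^\top R_1\beta_1)(\beta_2^\top R_2\beta_2)}.\tag{30}$$

The vector $y_i$ solves $\hat P_i\Gamma y_i=\hat K^\top R_i\iota_i$, where $(\hat P_i\Gamma)_{ab}=k_a^\top R_ik_b\,t^b/(t^a+t^b)$. As $t\to0$, this system tends to the nonsingular triangular system

$$\tfrac12(k_a^\top R_ik_a)\,y_{i,a}=k_a^\top R_i\Bigl(\iota_i-\sum_{b<a}k_by_{i,b}\Bigr).$$

In the limit, $\beta_i$ therefore arises from $\iota_i$ by successive $R_i$-orthogonal reflections along $k_1,\dots,k_{2p}$.

Two such reflections form a rotation by twice the angle between their directions. Hence $\beta_1$ has polar angle $2p\pi/3$, and $R_2^{1/2}\beta_2$ has polar angle

$$\frac\pi2+2p\Bigl(\frac\pi3+\frac\pi{4p}\Bigr)=\frac{2p\pi}3+\pi.$$

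Thus $\beta_1$ is parallel to $(1,\pm\sqrt3)^\top$ and $\beta_2$ to $(1,\pm\sqrt3/\gamma)^\top$, with the same sign. The limit of (30) is

$$\frac{(1+3/\gamma)(1+3\gamma)}{16}=1+\frac{3(\gamma-1)^2}{16\gamma}>1.$$

Choose $t$ small, and then $q,\mu>0$ small, so that $\alpha_1\alpha_2>1$. In any run the active player changes infinitely often, so (29) is unbounded from $\ell=(1,1)^\top$. This is the first game.

Now keep $t$ and $q$ fixed and increase $\mu$. Since $\alpha_1\alpha_2\to0$, some $\mu$ gives $\alpha_1\alpha_2=1$. Every multiple of $\ell=(\alpha_1,1)^\top$ is then fixed by both players. This is the second game. ∎

### B. Dependence on Shared Noise

The next result shows that $\chi_h$ cannot be replaced by $\chi_0$ in Theorem 1.

**Proposition 3 (Loss of global uniqueness).** For every sufficiently small $\varepsilon>0$, there is an $\varepsilon$-aligned game with $n=N=2$, $\nu=1$ and $\chi_0\le2$ that has at least two equilibria.

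*Proof.* Omit the noise index. Let $m_1=m_2=2$, $\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\operatorname{diag}(1,-1)$. Take $A=-I$, $C=0$, $Q_i=qI$, $R_{21}=I+\varepsilon Z$, and all other $R_{ij}=I$. The game is $\varepsilon$-aligned with $J_0=J_1$. Put

$$P_1=(q+2)I,\qquad P_2=P_1+\tfrac\varepsilon3Z.$$

The matrix $\Sigma-P_2^{-1}\Sigma P_2$ is invertible for all $q\ge0$. Define

$$D_1=(\Sigma-P_2^{-1}\Sigma P_2)^{-1}\bigl(P_1^{-1}+P_2^{-1}+P_2^{-1}\Sigma P_2\Sigma\bigr),$$

$$D_2=-\Sigma-D_1,\qquad B_i=P_i^{-1}(I-\Sigma P_iD_i).$$

Then $B_1+B_2=0$. At the profile $K$ with $K_1=K_2=I$, we have $\mathcal L_K(X)=-2X+\Sigma X\Sigma$. Since $\mathcal L_K(I)=-I$ and $\mathcal L_K(Z)=-3Z$, this profile is stabilizing and has values $P_1,P_2$. The definition of $B_i$ gives $\iota_i^\top E_i(K)=0$, so $K$ is an equilibrium.

The zero profile is also stabilizing, which gives $\bar P\preceq qI/2$. For fixed $\varepsilon$, the $D_i$ stay bounded as $q\to0$. Hence $\chi_0\le2$ for small $q>0$. Theorem 1 with $h=0$ provides an equilibrium with $P_0(K^\star)\preceq qI$. It differs from $K$, because $P_0(K)=(q+2)I$. ∎

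Theorem 2 and Proposition 3 answer Problem 2.

## VI. Numerical Example

Let $n=\nu=1$ and $N=3$, with $A=B_i=1$, $C=6$, $D_i=2$, $Q_0=1$ and $R_0=I_3$. Write $\mathbf 1=(1,1,1)^\top$. The profile $\mathbf 1$ has closed-loop drift $-2$ and no diffusion, and (4)–(6) give

$$\bar K=\mathbf 1,\qquad\bar P=1,\qquad\bar H=I+4\,\mathbf 1\mathbf 1^\top,\qquad\chi_0=5.$$

Consider $\varepsilon$-aligned games with these data. By Lemma 5 and Proposition 1, the derivative of simultaneous PI at $K^\star$ tends to $I-\bar H/5$ as $\varepsilon\to0$. This matrix has eigenvalues $4/5$, $4/5$ and $-8/5$. For small $\varepsilon$, the hypotheses of [1, Thm. 2, Cor. 2] therefore fail for all weights. Theorem 1 nevertheless gives convergence of the algorithm of [1], in every order and from all of $\mathcal S_h$, whenever $\varepsilon\le c/(135\,e^h)^2$.

## VII. Conclusion

For stabilizable games with nearly aligned costs and unshared noise, sequential PI converges from every stabilizing profile to a unique equilibrium. The admissible mismatch depends only on the numbers of states and players. With shared noise, the same holds on sublevel sets of a log-determinant potential, with a bound that also involves the noise coupling.

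The order $1/n$ is optimal for uniqueness and for global convergence with settled turns. For one step per turn and arbitrary initial profiles, the results leave a gap between the orders $1/n^2$ and $1/n$. The constant $c$ and the powers of $N$ and $\chi_h$ have not been optimized.

## Appendix: Proof of Lemma 2

The argument follows the truncation proof of [13]. Absorb $K$ into $A$ and the $C_l$. Choose state coordinates in which $P=I$ and $X=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, with $\sigma_k\ge0$. Let $e_k$ be the $k$-th unit vector, and let $\Theta_k$ project onto the first $k$ coordinates. Define

$$dy^k=\Theta_k\Bigl[(Ay^k+Bv)\,dt+\sum_l(C_ly^k+D_lv)\,dW_l\Bigr],\qquad y^k(0)=0.$$

Then $y^0=0$ and $y^n=G_Kv$.

Fix $k\ge1$ and put $y_\pm=y^k\pm y^{k-1}$. Both vectors lie in the range of $\Theta_k$ and have the same $k$-th coordinate $\xi$. Let

$$a=e_k^\top(Ay^{k-1}+Bv),\qquad b_l=e_k^\top(C_ly^{k-1}+D_lv),\qquad f_l=e_k^\top(C_ly^k+D_lv).$$

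Then

$$dy_-=(\Theta_kAy_-+ae_k)\,dt+\sum_l(\Theta_{k-1}C_ly_-+f_le_k)\,dW_l,$$

$$dy_+=\bigl(\Theta_k(Ay_++2Bv)-ae_k\bigr)\,dt+\sum_l\bigl(\Theta_{k-1}(C_ly_++2D_lv)+f_le_k\bigr)\,dW_l.$$

The $k$-th coordinates of $C_ly_-$ and $C_ly_++2D_lv$ are $f_l-b_l$ and $f_l+b_l$, respectively. By the equation for $X$, the Itô drift of $|y_-|_X^2$ is at most

$$-|Fy_-|^2+\sigma_k^2\Bigl(2a\xi+\sum_l\bigl(f_l^2-(f_l-b_l)^2\bigr)\Bigr).$$

By the dissipation hypothesis at $(y_+,2v)$, the Itô drift of $|y_+|^2$ is at most

$$4|v|_H^2-2a\xi+\sum_l\bigl(f_l^2-(f_l+b_l)^2\bigr).$$

The nonnegative process $|y_-|_X^2+\sigma_k^2|y_+|^2$ starts at zero, and its drift is therefore at most

$$-|Fy_-|^2+4\sigma_k^2|v|_H^2-2\sigma_k^2\sum_lb_l^2.$$

Taking expectations on a finite horizon and letting the horizon grow gives $\|F(y^k-y^{k-1})\|\le2\sigma_k\|v\|_H$. Summing over $k$ and using $\sum_k\sigma_k\le\sqrt{n\operatorname{tr}X}$ proves (15). The last statement of the lemma follows from (7). ∎

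## References

[1] K. Handwerker, F. Thömmes, L. Günther, B. Varga, and S. Hohmann, "Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2608.17940, 2026.

[2] T. Damm, *Rational Matrix Equations in Stochastic Control*. Berlin, Germany: Springer, 2004.

[3] K. Handwerker, L. Günther, F. Thömmes, B. Varga, and S. Hohmann, "Coupled-improvement policy iteration in linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2611.37634, 2026.

[4] F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann, "On policy gradient dynamics in linear quadratic games," arXiv:2612.18251, 2026.

[5] G. P. Papavassilopoulos, J. V. Medanic, and J. B. Cruz, Jr., "On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games," *J. Optim. Theory Appl.*, vol. 28, pp. 49–76, 1979.

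[6] T.-Y. Li and Z. Gajić, "Lyapunov iterations for solving coupled algebraic Riccati equations of Nash differential games and algebraic Riccati equations of zero-sum games," in *New Trends in Dynamic Games and Applications*. Birkhäuser, 1995, pp. 333–351.

[7] H. Mukaidani, "A numerical analysis of the Nash strategy for weakly coupled large-scale systems," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1371–1377, 2006.

[8] D. P. Bertsekas, "Multiagent reinforcement learning: Rollout and policy iteration," *IEEE/CAA J. Autom. Sinica*, vol. 8, no. 2, pp. 249–272, 2021.

[9] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games Econ. Behav.*, vol. 82, pp. 66–90, 2013.

[10] C. Hao and J. Shi, "An α-potential game approach to N-player stochastic linear-quadratic differential games," arXiv:2608.04386, 2026.

[11] B. Varga, G. L. Kiss, and A. Schwung, "An α-potential linear approximation for LQ differential games," arXiv:2611.25149, 2026.

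[12] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, no. 6, pp. 1115–1193, 1984.

[13] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, "Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 2, pp. 782–791, 2017.

[14] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Rev.*, vol. 34, no. 4, pp. 581–613, 1992.

[15] B. F. Gardner, Jr. and J. B. Cruz, Jr., "Well-posedness of singularly perturbed Nash games," *J. Franklin Inst.*, vol. 306, no. 5, pp. 355–374, 1978.
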